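# Exact smoothing splines with discontinuities at a cost governed by the bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cubic smoothing spline with discontinuities (CSSD) minimizes the smoothing spline functional plus a penalty $\gamma$ per jump. Storath and Weinmann compute a global minimizer for $N$ arbitrarily spaced data in $O(N^2)$ time and $O(N)$ memory. We give a deterministic exact solver that keeps both guarantees and, for every data vector, needs only $O(Nh\log^2N)$ time on average over $\gamma$ in any interval $[\gamma_0,2\gamma_0]$. Here $h\le N$ is the bandwidth of the spline smoother, counted in data sites. For fixed stiffness, weights and sampling rate, $h$ is bounded and the time is nearly linear. No noise model and no assumption on the number of jumps is used. For vector-valued data, reductions from the orthogonal vectors problem indicate that both the factor $h$ and the averaging are necessary. For scalar data of unrestricted bandwidth, the problem is at least as hard as Hopcroft's problem.

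## 1 Introduction

Consider samples $y_1,\dots,y_N\in\mathbb R^D$ of a piecewise smooth signal at sites $x_1<\dots<x_N$, with error levels $\delta_i>0$ and $N\ge3$. Given a stiffness parameter $p\in(0,1)$ and a penalty $\gamma>0$, a CSSD is a solution of

$$
\min_{f,J}\; p\sum_{i=1}^N\frac{|y_i-f(x_i)|^2}{\delta_i^2}+(1-p)\int_{[x_1,x_N]\setminus J}|f''(t)|^2\,dt+\gamma|J|. \tag{1}
$$

The finite set $J$ avoids the data sites, and $f$ is twice continuously differentiable outside $J$. This is the weak rod model of Blake and Zisserman (1987) without creases.

Storath and Weinmann (2024, Theorem 4 and Remark 2) solve (1) exactly in $O(DN^2)$ time. They also observe that the runtime remains quadratic under pruning when few discontinuities are detected.

A smoothing spline, however, is essentially a local smoother, so the two ends of a long segment hardly interact. This suggests that each site needs to be compared with only about one bandwidth of other sites. The obstacle to an exact method is that many segmentations may be nearly tied, in which case the tiny interactions decide. We show that near ties on a harmful scale occur only for a small set of penalties, whatever the data are.

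### 1.1 Prior and related work

Exact solvers for jump-penalized models rest on dynamic programming (Jackson et al., 2005; Friedrich et al., 2008). Storath et al. (2019) obtained quadratic time for discretized spline models on equidistant sites. The PELT pruning of Killick et al. (2012) has linear expected cost under a stochastic model in which the number of changes grows linearly. Pelagatti et al. (2026) use the exact CSSD solver as a benchmark for a different estimator based on warping the domain. We are not aware of a published improvement of the quadratic bound for (1). For general segmentation problems there are approximation schemes with cost polynomial in the inverse accuracy (Guha et al., 2006; Tatti, 2019).

The local character of smoothing splines is classical (Silverman, 1984; Nychka, 1995), as is the decay of inverses of band matrices (Demko et al., 1984). We derive the version we need by the hole-filling argument of Widman (1971).

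The closest algorithmic uses of such decay concern quadratic programs with indicator variables. Gómez et al. (2024) give an approximation scheme for banded matrices. Bhathena et al. (2026) give an exact method whose complexity is linear under structural conditions and depends on a margin parameter of the instance. We share their idea that the distant past can be almost forgotten, but we require no margin.

Averaging over the penalty is a form of smoothed analysis (Spielman and Teng, 2004; Beier and Vöcking, 2006). Here only one number varies, and this does not break any tie between segmentations with equally many jumps. Like Haynes et al. (2017), we use that the cost of a segmentation is affine in the penalty.

### 1.2 Contribution

The main result is Theorem 7. It provides an exact solver with $O(DN)$ memory whose runtime $T(\gamma)$ is always $O(DN^2)$ and satisfies, for all data,

$$
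\int_0^\infty\big(T(\gamma)-C\,DNh\log N\big)_+\,\frac{d\gamma}{\gamma}\;\le\; C\,DNh\log^2N ,
$$

with an absolute constant $C$. For fixed $p$, $D$ and $\delta_i=\delta$, the average runtime over $\gamma\in[\gamma_0,2\gamma_0]$ is therefore $O(N\log^2N)$ at a fixed sampling rate. It is $O(N^{7/4}\log^2N)$ for equidistant sites in a fixed interval.

The method has three steps: *(i)* an exchange inequality compresses the problem to a sparse graph; *(ii)* shortest paths in that graph identify the segments that can be optimal; *(iii)* an exact dynamic program runs on those segments. The central argument bounds how many segments survive the second step.

We also obtain a $(1+\varepsilon)$-approximation for every penalty at a cost logarithmic in $1/\varepsilon$ (Corollary 8). The worst case over $\gamma$ of the exact solver remains quadratic, and nothing is gained when $h$ is of order $N$. Theorem 9 gives conditional lower bounds that address both limitations.

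Throughout, we count arithmetic operations and comparisons on real numbers at unit cost, as in the theorem of Storath and Weinmann.

## 2 Efficient computation of a CSSD

### 2.1 Reformulation and spline energies

We divide (1) by $1-p$, put $w_i=p/((1-p)\delta_i^2)$, and call the rescaled penalty $\gamma$ again. Our statements are invariant under this rescaling.

The integers $0,\dots,N$ are called *positions*. For positions $l<r$, the *segment* $I=(l,r]=\{l+1,\dots,r\}$ has the energy

$$
E(I)=E(l,r)=\min_f\;\sum_{i\in I}w_i|y_i-f(x_i)|^2+\int_{x_{l+1}}^{x_r}|f''|^2 .
$$

The smoothing spline attains this minimum both over $C^2$ and over the Sobolev space $H^2$ (Green and Silverman, 1994, Ch. 2).

A *segmentation* $S$ is a partition of $(0,N]$ into segments, and its *cuts* are the positions between them. By Storath and Weinmann (2024, Sections 2.1–2.2), solving (1) amounts to minimizing

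$$
F(S)=\sum_{I\in S}\big(E(I)+\gamma\big).
$$

The objective of (1) corresponds to $F(S)-\gamma$. The spline is recovered from $S$ in $O(DN)$ time (Reinsch, 1967).

The minimum $F^*$ is at most $N\gamma$, since singletons have zero energy. Restricting a minimizer gives

$$
E(l,s)+E(s,r)\le E(l,r). \tag{2}
$$

Thus $E$ is monotone under inclusion, and an additional cut increases $F$ by at most $\gamma$.

We need a variant of the energy update of Storath and Weinmann that can skip positions.

**Lemma 1.** *For positions $s_1<\dots<s_q$, all values $E(s_i,s_j)$, $i<j$, can be generated in $O(D(q^2+s_q-s_1))$ time and $O(Dq)$ memory, in order of increasing $j$ or of decreasing $i$.*

All proofs are collected in Appendix A.

### 2.2 Bandwidth and an exchange inequality

We call $B=\{a,\dots,b\}$ *saturated* if

$$
(x_b-x_a)\,\min_{c\in\mathbb R}\sum_{i\in B}w_i(x_i-c)^2\ge1. \tag{3}
$$

Scan the sites from left to right and close a *block* as soon as it is saturated. Only the last block can be unsaturated. With running sums this takes $O(N)$ time. We define the *bandwidth* as

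$$
h=\frac1N\sum_{\text{blocks }B}|B|^2\in[1,N].
$$

It depends neither on $y$ nor on $\gamma$.

If all gaps are at least $s$ and all weights at least $w$, the left side of (3) is at least $ws^3(|B|-1)^4/12$. Hence

$$
h\le2+\big(12/(ws^3)\big)^{1/4}.
$$

This gives $h=O(1)$ and $h=O(N^{3/4})$ in the two situations of Section 1.2.

Two segments with a long overlap can exchange their ends at almost no cost.

**Lemma 2.** *If the intersection of $(l,r]$ and $(l',r']$ contains $2k+1$ consecutive saturated blocks, then*

$$
E(l,r')+E(l',r)\le(1+\theta)\big(E(l,r)+E(l',r')\big),\qquad\theta=400\,(10/11)^k .
$$

No bound on the mesh ratio or on the weights is required.

### 2.3 Reduction of the search space

**A sparse graph.** Given $0<\varepsilon\le\frac12$, take the least $k$ with $N\theta\le\varepsilon$. Group the saturated blocks from the left into *cells* $C_j=(t_{j-1},t_j]$, $j=1,\dots,K$, of $2k+1$ blocks each. The possibly empty remainder is denoted by $C_{K+1}$ and is not called a cell. By the Cauchy–Schwarz inequality,

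$$
N\le M:=\sum_{j=1}^{K+1}|C_j|^2\le\min\{N^2,(2k+1)Nh\},\qquad k=O(\log(N/\varepsilon)). \tag{4}
$$

We define an acyclic graph. Its vertices are the positions and one vertex $c_j$ for each cell, and its edges are as follows.

| Edge | Condition | Length |
|---|---|---|
| short, $l\to r$ | $l<r$ and $(l,r]$ contains no cell | $E(l,r)+\gamma$ |
| entry, $l\to c_a$ | $C_a$ is the first cell contained in $(l,N]$ | $E(l,t_a)+\gamma$ |
| transit, $c_j\to c_{j+1}$ | $j<K$ | $E(t_{j-1},t_{j+1})-E(C_j)$ |
| exit, $c_b\to r$ | $C_b$ is the last cell contained in $(0,r]$ | $E(t_{b-1},r)-E(C_b)$ |

A segment that contains no cell is *short* and corresponds to a short edge. A segment $(l,r]$ that contains exactly the cells $C_a,\dots,C_b$ corresponds to $l\to c_a\to\dots\to c_b\to r$.

In this way segmentations are in bijection with paths from $0$ to $N$. A path visits $c_j$ exactly when $C_j$ lies within one of its segments. Let $\tilde F(S)$ be the length of the path of $S$. Let $d^+(v)$ be the distance from $0$ to $v$, and $d^-(v)$ the distance from $v$ to $N$.

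**Lemma 3.** *Every segmentation satisfies $|\tilde F(S)-F(S)|\le\varepsilon\sum_{I\in S}E(I)$. All distances $d^\pm$, and a shortest path, can be computed in $O(DM)$ time and $O(DN)$ memory.*

**Retained edges.** For the exact solver we fix

$$
\varepsilon=N^{-6}/12,\qquad\tau=2\varepsilon N\gamma .
$$

An edge $u\to v$ of length $\ell$ is *retained* if

$$
d^+(u)+\ell+d^-(v)\le d^+(N)+\tau . \tag{5}
$$

A path from $0$ to $N$, or its segmentation, is retained if all its edges are.

**Lemma 4.** *Every optimal segmentation is retained. Every retained edge lies on a retained path. Every retained segmentation satisfies $F(S)\le F^*+N^{-4}\gamma$.*

### 2.4 Size of the reduced search space

The retained transit edges divide $c_1,\dots,c_K$ into connected components, which we call *runs*. For a run $\rho$, let $L_\rho$ be the set of starting positions of its retained entry edges. Let $R_\rho$ be the set of end positions of its retained exit edges. The work left for the exact step is measured by

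$$
Y(\gamma)=\sum_\rho\big(|L_\rho|^2+|R_\rho|^2\big).
$$

Each position has at most one entry edge and at most one exit edge, so $Y(\gamma)=O(N^2)$.

To do better, we show that distant entries of one run force a strong ambiguity. Let $U$ be a union of $m$ consecutive cells, and write $S|_U$ for the partition of $U$ induced by $S$. We call $U$ *ambiguous* for $\gamma$ if there are segmentations $S,S'$, both of cost at most $F^*+\gamma$, such that $S|_U$ has no cut and $S'|_U$ has at least $m$ cuts.

The *logarithmic measure* of a set of penalties is its measure under $d\gamma/\gamma$. For $0<\eta<1$, we call $\gamma$ *$\eta$-stable* if one segmentation is optimal for both $(1-\eta)\gamma$ and $(1+\eta)\gamma$.

**Lemma 5.** *Let $U$ consist of $m\ge4$ consecutive cells. The penalties for which $U$ is ambiguous have logarithmic measure at most $24/m$. If $U$ is ambiguous for an $\eta$-stable penalty, then $m\le7/\eta$.*

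**Lemma 6.** *For all data, $Y(\gamma)\le O(M)+X(\gamma)$ with a function $X\ge0$ such that*

$$
\int_0^\infty X(\gamma)\,\frac{d\gamma}\gamma=O(M\log N).
$$

*If $\gamma$ is $\eta$-stable, then $Y(\gamma)=O(M/\eta)$.*

### 2.5 Overall algorithm and computational effort

The solver proceeds as follows.

1. Form the blocks and cells, and compute $d^+$ and $d^-$.
2. Apply (5) to the entry, transit and exit edges, and form the sets $L_\rho,R_\rho$.
3. Put $F_0=0$ and compute $F_r=\min_l\{F_l+E(l,r)+\gamma\}$ for $r=1,\dots,N$. Here $l<r$ is admitted if $(l,r]$ is short, or if $l,r\in L_\rho\cup R_\rho$ for some run $\rho$.
4. Backtrack, and fit the smoothing spline on each segment.

Step 3 uses the true energies, so the approximation in the graph does not affect the output.

**Theorem 7.** *For all sites, weights, data and parameters, the algorithm computes a global minimizer of (1) in $O(DN)$ memory. There is an absolute constant $C$ such that its runtime $T(\gamma)$ has the following properties.*

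1. *For every $\gamma$, $\;T(\gamma)\le C\,DN^2$.*
2. *$\displaystyle\int_0^\infty\big(T(\gamma)-C\,DNh\log N\big)_+\frac{d\gamma}\gamma\le C\,DNh\log^2N$.*
3. *If $\gamma$ is $\eta$-stable, then $T(\gamma)\le C\,DNh\,\eta^{-1}\log N$.*

By the second property, the mean runtime over any interval $[\gamma_0,2\gamma_0]$ is $O(DNh\log^2N)$. By Markov's inequality, for $0<\eta\le1$ we also have $T(\gamma)=O(DNh\,\eta^{-1}\log^2N)$ outside a subset of $(0,\infty)$ of total logarithmic measure at most $\eta$. The third property is a guarantee for an individual penalty, and it holds however few jumps there are.

The graph alone gives an approximate solution without exceptional penalties.

**Corollary 8.** *For every $\gamma$ and $0<\varepsilon\le1$, a pair $(f,J)$ whose objective in (1) is at most $1+\varepsilon$ times the minimum can be computed in $O(DNh\log(N/\varepsilon))$ time and $O(DN)$ memory.*

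## 3 Limits of further acceleration

The *orthogonal vectors problem* (OV) asks whether $\langle a_i,b_j\rangle=0$ for some pair among given $a_1,\dots,a_n,b_1,\dots,b_n\in\{0,1\}^d$, $d\ge2$. It is conjectured not to be solvable in $n^{2-c}d^{O(1)}$ time for any $c>0$. On standard machines this follows from the strong exponential time hypothesis (Williams, 2005).

*Hopcroft's problem* asks whether one of $n$ points in the plane lies on one of $n$ lines. We assume integer coordinates and coefficients of size $n^{O(1)}$. The problem can be solved in $O(n^{4/3})$ time (Chan and Zheng, 2022). The exponent is optimal for partitioning algorithms (Erickson, 1996), and we know of no algorithm with a smaller one.

**Theorem 9.** *In each of the following cases, an instance of (1) can be constructed, and the answer read off from any global minimizer, in $O(DN+n\log n)$ operations.*

1. *For any $1\le m\le n$, OV reduces to an instance with $N=O(n^2/m)$, $h=O(m)$ and $D=O(d)$. The reduction is valid for all $\gamma$ in an interval $[\gamma_0,\frac54\gamma_0]$.*
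2. *Hopcroft's problem reduces to an instance with $N=O(n)$ and $D=1$, again for all $\gamma$ in such an interval.*
3. *OV reduces to an instance with $x_i=i$, equal weights, $h=2$, $N=O(n\log d)$, $D=O(d)$ and one particular penalty.*

We read these reductions in the unit-cost model, with randomization allowed. The second and third use exponentially large or small numbers.

Under the OV conjecture in this model, the first part excludes an average runtime of $Nh^{1-c}D^{O(1)}$. The third excludes a runtime of $N^{2-c}D^{O(1)}$ for all penalties, even when $h=2$. So for general $D$, neither the exponent of $h$ in Theorem 7 nor its quadratic worst case can be lowered. For scalar data, an average runtime of $O(Nh^{1/3-c})$ would improve the exponent of Hopcroft's problem.

## 4 Conclusion and outlook

For arbitrary data, an exact CSSD can be computed in time nearly proportional to $Nh$, apart from a small set of penalties. The quadratic time bound and linear memory bound of Storath and Weinmann are preserved for all penalties.

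The results are theoretical. The algorithm has not been implemented, the constants in Lemma 2 are crude, and rounding errors have not been analyzed. We leave open whether scalar data of bounded bandwidth admit an exact nearly linear solver for every penalty, and what the best dependence on $h$ is for scalar data.

## A Proofs

### A.1 Proof of Lemma 1

The components of $y$ are treated separately, so let $D=1$. Add an auxiliary site $x_0<x_1$. For $a<b$, let $P_{a,b}(u,u')$ be the minimum of

$$
\sum_{i=a+1}^bw_i(y_i-f(x_i))^2+\int_{x_a}^{x_b}(f'')^2
$$

subject to $(f,f')(x_a)=u$ and $(f,f')(x_b)=u'$.

The function $P_{a,a+1}$ is an explicit quadratic polynomial, obtained from the cubic Hermite interpolant (Storath and Weinmann, 2024, Section 2.3). Moreover,

$$
P_{a,c}(u,u'')=\min_{u'}\big(P_{a,b}(u,u')+P_{b,c}(u',u'')\big),\qquad E(a,b)=\min P_{a,b}.
$$

The last identity holds because a spline extends linearly to $[x_a,x_{a+1}]$ at no cost. Thus every $P_{a,b}$ is a nonnegative quadratic polynomial in four variables. Both minimizations take constant time by completing squares. A variable with zero pivot does not occur at all, by nonnegativity.

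At stage $j$, keep the polynomials $P_{s_i,s_j}$ for $i<j$. Compute $P_{s_j,s_{j+1}}$ in $O(s_{j+1}-s_j)$ steps and use it to update each of them. This gives the stated bounds. The reverse order is symmetric. ∎

### A.2 Proof of Lemma 2

For a real interval $T$, put

$$
A_T(u,v)=\sum_{x_i\in T}w_i\langle u(x_i),v(x_i)\rangle+\int_T\langle u'',v''\rangle,\qquad A_T(v)=A_T(v,v).
$$

For a block $B$, the symbol $A_B$ refers to the convex hull of its sites. Let $\chi_B=3t^2-2t^3$, where $t\in[0,1]$ is the increasing affine coordinate on that hull.

*(1) Cut-off estimate.* We claim that for saturated $B$, $v\in H^2$ and $\chi\in\{\chi_B,1-\chi_B\}$,

$$
A_B(\chi v)\le100\,A_B(v). \tag{6}
$$

We may take $v$ scalar. Passing to the coordinate $t$ and multiplying the weights by the cube of the length of the hull preserves (3) and (6). So assume that the hull is $[0,1]$.

Let $\bar t$ be the weighted mean of the sites and $V=\sum w_i(t_i-\bar t)^2$. Then $V\ge1$ and $\sum w_i\ge4V\ge4$. Write $\alpha^2=\sum w_iv(t_i)^2$ and $\beta=\|v''\|_2$.

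The regression slope $V^{-1}\sum w_i(t_i-\bar t)v(t_i)$ has modulus at most $\alpha$. It is an average of difference quotients of $v$ with weights $w_iw_j(t_i-t_j)^2$, and hence a value of $v'$. The weighted mean of the $v(t_i)$ is a value of $v$ and has modulus at most $\alpha/2$. Therefore

$$
\|v'\|_\infty\le\alpha+\beta,\qquad\|v\|_\infty\le\tfrac32\alpha+\beta .
$$

Since $0\le\chi\le1$, $\|\chi'\|_2^2=6/5$ and $\|\chi''\|_2^2=12$, we get

$$
\|(\chi v)''\|_2\le\beta+2\sqrt{6/5}\,(\alpha+\beta)+\sqrt{12}\,(\tfrac32\alpha+\beta)\le7.39\,\alpha+6.66\,\beta .
$$

The square of the right side is at most $99(\alpha^2+\beta^2)$. The data part of $A_B(\chi v)$ is at most $\alpha^2$. This proves (6).

*(2) Decay.* Let $f$ and $g$ be the smoothing splines on $(l,r]$ and $(l',r']$, and put $v=g-f$. Number the common blocks $B_{-k},\dots,B_k$. Let $T_j$ be the convex hull of the sites in $B_{-j}\cup\dots\cup B_j$, and put $a_j=A_{T_j}(v)$.

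For $1\le j\le k$, define $\varphi\in H^2$ as $\chi_{B_{-j}}v$ on the hull of $B_{-j}$, as $(1-\chi_{B_j})v$ on the hull of $B_j$, as $v$ on the open interval $T'$ between them, and as zero elsewhere. Subtracting the optimality conditions of $f$ and $g$ gives $A_{T_j}(v,\varphi)=0$. By Cauchy–Schwarz and (6),

$$
a_{j-1}\le A_{T'}(v)\le10\big(A_{B_{-j}}(v)+A_{B_j}(v)\big)\le10(a_j-a_{j-1}).
$$

Hence $a_0\le(10/11)^ka_k$. Writing $v(x_i)=(g(x_i)-y_i)-(f(x_i)-y_i)$ shows that $a_k\le2(E(l,r)+E(l',r'))$.

*(3) Exchange.* Put $\psi=\chi_{B_0}v$ on $T_0$. Let $f_1$ equal $f$ to the left of $T_0$, $f+\psi$ on $T_0$, and $g$ to the right. Let $f_2$ equal $g$, $g-\psi$ and $f$ on the same three regions. These are $H^2$ competitors for $(l,r']$ and $(l',r]$.

Expanding the squares, the sum of their energies exceeds $E(l,r)+E(l',r')$ by

$$
-2A_{T_0}(\psi,v-\psi)\le200\,a_0 ,
$$

again by (6). Combining this with step (2) proves the lemma. ∎

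### A.3 Proof of Lemma 3

Short segments are represented exactly. If $(l,r]$ contains exactly the cells $C_a,\dots,C_b$, write

$$
E(l,r)=E(l,t_a)+\sum_{j=a}^b\big[E(l,s_j)-E(l,t_j)\big],
$$

where $s_j=t_{j+1}$ for $j<b$ and $s_b=r$. The graph replaces the $j$th bracket by $E(t_{j-1},s_j)-E(C_j)$. The resulting error is the difference of

$$
E(l,s_j)+E(C_j)\quad\text{and}\quad E(l,t_j)+E(t_{j-1},s_j).
$$

By Lemma 2, each of these sums is at most $1+\theta$ times the other. By (2), both are at most $2E(l,r)$. There are at most $N/2$ brackets, so the total error is at most $N\theta E(l,r)\le\varepsilon E(l,r)$.

Every energy in the edge table belongs to a segment within at most two consecutive sets $C_j$. Applying Lemma 1 to all positions of each such union generates these energies in $O(DM)$ time. We store the $O(N)$ lengths of entry, transit and exit edges. The short edges are generated afresh during one forward and one backward shortest path sweep, so the memory is $O(DN)$. ∎

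### A.4 Proof of Lemma 4

By Lemma 3, $(1-\varepsilon)F^*\le d^+(N)\le(1+\varepsilon)F^*$. An optimal $S$ therefore has

$$
\tilde F(S)\le d^+(N)+2\varepsilon F^*\le d^+(N)+\tau .
$$

Every edge of a path of length at most $d^+(N)+\tau$ satisfies (5). This applies to $S$, and also to a shortest path through any retained edge. The first two assertions follow.

Since $d^+(v)+d^-(v)\ge d^+(N)$, a retained edge $u\to v$ has length at most $d^+(v)-d^+(u)+\tau$. A path has at most $2N$ edges. Thus a retained $S$ satisfies

$$
(1-\varepsilon)F(S)\le d^+(N)+2N\tau\le(1+\varepsilon)F^*+4\varepsilon N^2\gamma .
$$

With $F^*\le N\gamma$, we obtain $F(S)-F^*\le12\varepsilon N^2\gamma=N^{-4}\gamma$. ∎

### A.5 Proof of Lemma 5

We use the symbol $F$ also for partitions of $U$. Let $F(S)\le F^*+\gamma$, and let $Q$ be any partition of $U$ into segments. Add cuts to $S$ at the two ends of $U$ where necessary, and replace $S|_U$ by $Q$. By (2), the resulting segmentation $S_Q$ satisfies

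$$
F^*\le F(S_Q)\le F^*+3\gamma-F(S|_U)+F(Q). \tag{7}
$$

In particular,

$$
F(S|_U)\le F(Q)+3\gamma. \tag{8}
$$

Suppose $U$ is ambiguous for $\gamma_1$ and for $\gamma_2>\gamma_1$. Let $S'$ be the second witness for $\gamma_2$, and let $S'|_U$ have $q\ge m$ cuts and total energy $e$. At $\gamma_2$, apply (8) to $S'$ with $Q=\{U\}$. At $\gamma_1$, apply it to the first witness with $Q=S'|_U$. This gives

$$
(q-3)\gamma_2\le E(U)-e\le(q+3)\gamma_1 .
$$

Hence $\log(\gamma_2/\gamma_1)\le6/(m-3)\le24/m$, which is the first assertion.

Now let $\gamma$ be $\eta$-stable, with common optimizer $S^*$. Comparing costs at $(1\pm\eta)\gamma$ shows that $S^*$ is optimal at $\gamma$ and that every $S$ satisfies

$$
F(S)-F^*\ge\eta\gamma\,\big||S|-|S^*|\big|. \tag{9}
$$

Take witnesses $S,S'$ of ambiguity and put $Q=S'|_U$. By (8) for $S'$, we have $F(Q)\le F(\{U\})+3\gamma$. So (7) gives $F(S_Q)\le F^*+6\gamma$. Also $|S_Q|-|S|\ge m$. Applying (9) to $S$ and to $S_Q$ yields $\eta m\le7$. ∎

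### A.6 Proof of Lemma 6

All sets of penalties below are described by finitely many linear inequalities in $\gamma$, so they are measurable.

*(1) Irregular penalties.* Call $\gamma$ *regular* if all retained segmentations have the same number of segments. Let $e_q$ be the least total energy of a segmentation with $q$ segments.

If $\gamma$ is irregular, Lemma 4 gives $q<q'$ such that $e_q+q\gamma$ and $e_{q'}+q'\gamma$ both lie in $[F^*,F^*+N^{-4}\gamma]$. Then

$$
\Big|\gamma-\frac{e_q-e_{q'}}{q'-q}\Big|\le N^{-4}\gamma .
$$

Each pair $q,q'$ accounts for logarithmic measure at most $3N^{-4}$. So the irregular penalties have measure $O(N^{-2})$. Since $Y=O(N^2)$, they contribute $O(1)$ to the integral.

*(2) Distant entries force ambiguity.* Let $\gamma$ be regular. Suppose that $c_i$ and $c_j$, $i<j$, belong to one run and that both have retained entry edges. We claim that $U=C_i\cup\dots\cup C_{j-1}$ is ambiguous.

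By Lemma 4, we can reach $c_i$ from $0$ along retained edges, follow the transit edges to $c_j$, and continue to $N$ along retained edges. This gives a retained segmentation $S$ with no cut in $U$.

Let $S'$ be a retained path through an entry edge of $c_j$. Suppose it visits some $c_u$ with $i\le u<j$. Replacing its part from $c_u$ to $c_j$ by transit edges gives a retained path with fewer segments, contrary to regularity. Hence $S'$ has a cut strictly inside each of $C_i,\dots,C_{j-1}$. Both $S$ and $S'$ cost at most $F^*+\gamma$ by Lemma 4, which proves the claim.

If instead $c_i$ and $c_j$ have retained exit edges, take $S'$ through an exit edge of $c_i$. The same argument shows that $C_{i+1}\cup\dots\cup C_j$ is ambiguous.

*(3) Summation.* Let $\nu_j$ be the number of all entry edges of $c_j$. Then $\nu_1=1$ and $\nu_j=|C_{j-1}|$ for $j>1$, so $\sum\nu_j^2=O(M)$. For every $m$, we have $\sum_i\nu_i\nu_{i+m}\le\sum_j\nu_j^2$. For regular $\gamma$, step (2) gives

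$$
\sum_\rho|L_\rho|^2\le7\sum_j\nu_j^2+2\sum_{m\ge4}\sum_i\nu_i\nu_{i+m}\,\mathbf 1\{C_i\cup\dots\cup C_{i+m-1}\text{ is ambiguous}\}. \tag{10}
$$

The cells do not depend on $\gamma$. By Lemma 5, the integral of the last term with respect to $d\gamma/\gamma$ is at most

$$
\sum_{m=4}^K\frac{48}m\sum_j\nu_j^2=O(M\log N).
$$

The vertex $c_j$ has at most $|C_{j+1}|+1$ exit edges, so the same estimates hold for the sets $R_\rho$. Together with step (1), this proves the first assertion.

Finally, let $\gamma$ be $\eta$-stable. If $\eta\le N^{-4}$, the bound $Y=O(N^2)$ suffices. Otherwise (9) and Lemma 4 show that $\gamma$ is regular. By Lemma 5, only $m\le7/\eta$ contributes to (10) and to its analogue for exits. Hence $Y=O(M/\eta)$. ∎

### A.7 Proof of Theorem 7 and Corollary 8

An optimal segmentation is retained. So each of its segments $(l,r]$ is short, or has $l\in L_\rho$ and $r\in R_\rho$ for one run $\rho$. Step 3 therefore minimizes the true cost over a family that contains all optimal segmentations, and the output is a global minimizer.

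Steps 1, 2 and 4, and the short segments in step 3, take $O(DM)$ time. For each run we apply Lemma 1 to $L_\rho\cup R_\rho$, advancing all these computations together with $r$. For the run $c_a,\dots,c_b$, these positions span at most $C_{a-1}\cup\dots\cup C_{b+1}$, where $C_0=\emptyset$. The spans have total length at most $3N$, and the sets have total size $O(N)$. Thus the memory is $O(DN)$ and

$$
T(\gamma)=O\big(D(M+Y(\gamma))\big).
$$

The three runtime bounds follow from (4), $Y=O(N^2)$ and Lemma 6.

For the corollary, build the graph with accuracy $\varepsilon/4$ and return a shortest path. By Lemma 3, $\tilde F-\gamma$ approximates the objective $F-\gamma$ with relative error at most $\varepsilon/4$. The approximation ratio is therefore at most $(1+\varepsilon/4)/(1-\varepsilon/4)\le1+\varepsilon$. ∎

### A.8 Proof of Theorem 9

We specify instances by their weights $w_i$, and in this section we charge $\gamma$ per cut.

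**Preparation for parts 1 and 2.** Let $E^0(I)$ be the weighted error of the least squares line on $I$. If the sites have total weight $W$ and lie in an interval of length $\ell$, then

$$
E\le E^0\le(1+W\ell^3)E. \tag{11}
$$

Indeed, a spline $f$ differs from its tangent at the first site by at most $\ell^{3/2}\|f''\|_2$. The triangle and Cauchy–Schwarz inequalities then give the upper bound.

Multiplying all weights and $\gamma$ by a small constant leaves the problem with energies $E^0$ unchanged up to scale, and brings the factor in (11) as close to one as we wish. So it suffices to construct instances for $E^0$ in which every segmentation within a known margin of the optimum reveals the answer.

Both constructions use nine *anchors* of weight one, forming three triples at

$$
1,2,3;\qquad5,6,7;\qquad9,10,11 .
$$

The values on the triples are $e,-e,e$, for a unit vector $e$. Any other partition of the anchors into at most three consecutive groups has a group of at least four anchors, and these are not collinear. Its error is thus at least $10\gamma_0$ for an absolute constant $\gamma_0>0$.

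Let $\gamma\in[\gamma_0,\frac54\gamma_0]$. Further sites will lie in the zones $(3,5)$ and $(7,9)$. A segmentation is *proper* if it has exactly two cuts, one in each zone.

**Part 1.** First let $m=n$. Replace $a_i$ by $(a_i,\mathbf 1-a_i,0)$ and $b_j$ by $(b_j,0,\mathbf 1-b_j)$. This preserves $\langle a_i,b_j\rangle$ and makes all squared norms equal to $d$. Let $e$ be an additional coordinate vector.

Place $2m$ sites of weight $\omega$ in each of $[4,4+\omega]$ and $[8,8+\omega]$, with the respective values

$$
-Za_1,\,Za_1,\dots,-Za_m,\,Za_m\qquad\text{and}\qquad Zb_1,\,-Zb_1,\dots,Zb_m,\,-Zb_m .
$$

Here $Z$ is a large constant multiple of $m$, and $\omega$ is then chosen as a small constant multiple of $1/(m^3d)$. Proper segmentations have error at most $4m\omega(1+Z^2d)<\gamma_0/2$. They are thus cheaper than all others by at least $\gamma_0/2$.

Consider a segment with one triple, centered at $\bar x$. Let $r_i$ be the deviations of its other values from the value of the triple. Expanding the normal equations in $\omega$, its error is

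$$
\omega\sum_i|r_i|^2-\omega^2\sum_{i,j}\Big(\tfrac13+\tfrac12(x_i-\bar x)(x_j-\bar x)\Big)\langle r_i,r_j\rangle+O(\omega^3m^3Z^2d).
$$

Here $|r_i|^2=1+Z^2d$ and $x_i-\bar x=\pm2+O(\omega)$.

For a proper segmentation, let $u$ and $v$ be the sums of the values of the first and of the second zone that fall in the middle segment. Then $u\in\{0,Za_1,\dots,Za_m\}$ and $v\in\{0,Zb_1,\dots,Zb_m\}$, and every combination occurs. The corresponding sums in the outer segments are $-u$ and $-v$. So the total error is a constant minus

$$
\omega^2\Big(\tfrac{14}3\big(|u|^2+|v|^2\big)-\tfrac{10}3\langle u,v\rangle+O(m^2+\omega m^3Z^2d)\Big).
$$

The main term in the parentheses equals $\frac{28}3Z^2d$ if $u,v$ are nonzero and orthogonal. Otherwise it is smaller by at least $\frac{10}3Z^2$. By our choice of $Z$ and $\omega$, the remainder has modulus at most $Z^2$. Hence every segmentation within $\omega^2Z^2$ of the optimum exhibits an orthogonal pair if one exists. We pass to splines by (11).

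For general $m$, cover each list by $\lceil n/m\rceil$ groups of size $m$. Build the spline instance for each pair of groups, and place these instances side by side with gaps of length $G$. Then $N=O(n^2/m)$.

By (2), a segmentation costs at least the sum of the costs of its restrictions to the instances. Conversely, their optimal splines can be joined by cubic Hermite pieces. The end segments contain a triple of anchors, so their end values and slopes are polynomially bounded. The joins therefore cost $(nd)^{O(1)}/G$ in total.

If $G$ is a large fixed power of $nd$, a global minimizer is thus within the required margin on every instance, and we check one pair per instance. Any set of consecutive sites that meets two instances is then saturated, so $h\le4m+10$.

**Part 2.** Remove duplicates, apply an affine change of coordinates, and sort. We may then assume that the points are $(\xi_i,\zeta_i)$ with $3<\xi_1<\dots<\xi_n<5$ and gaps at least $n^{-O(1)}$, and that the lines are graphs of affine functions $g_j$. We may also assume that each $r_{ij}=|\zeta_i-g_j(\xi_i)|$ is zero or lies in $[1,\Lambda]$, with $\Lambda=n^{O(1)}$.

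Take $e=1$ and $\omega=c/n$, with $c$ a small constant. The site $\xi_i$ gets the value $-1+\mu\zeta_i$ and the weight $\omega_i=\omega(16\Lambda^2)^{-i}$.

In the second zone, place $2n$ equidistant sites of weight $\omega$ with values $-1+\mu z_t$. Choose the $z_t$ so that the least squares line of the middle triple and the first $2j$ of these sites is $-1+\mu g_j$. For each $j$, the two normal equations determine $z_{2j-1},z_{2j}$ in constant time from running sums, independently of $\mu$. Choose $0<\mu\le1$ so that all values in the zones lie in $[-2,0]$.

Let $Q_j$ be the error of that fit. Let $Q_{ij}$ be the least squares error after adding the sites $\xi_i,\dots,\xi_n$. Then

$$
\tfrac12\mu^2\sum_{k\ge i}\omega_kr_{kj}^2\le Q_{ij}-Q_j\le\mu^2\sum_{k\ge i}\omega_kr_{kj}^2 .
$$

The upper bound follows by keeping the line. For the lower bound, let $\|\cdot\|$ be the weighted norm on the added sites and $r$ their vector of residuals. For small $c$, changing the line by an affine function $a$ raises the old error by at least $\|a\|^2$, because of the anchors. Finally, $\|a\|^2+\|r-a\|^2\ge\frac12\|r\|^2$.

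Since $\Lambda^2\sum_{k>i}\omega_k\le\omega_i/15$, the number

$$
\Psi_{ij}=Q_{ij}-Q_j-\mu^2\omega_i/4
$$

is negative if $r_{ij}=0$, and at least $\mu^2\omega_n/4$ otherwise.

Consider the proper segmentation that cuts just before $\xi_i$ and just after site $2j$ of the second zone. Its error is $\Psi_{ij}+\alpha_i+\beta_j$, where $\alpha_i$ is the error of its first segment plus $\mu^2\omega_i/4$, and $\beta_j$ is the error of its last segment plus $Q_j$. All $\alpha_i,\beta_j$ are computable in $O(n)$ time. For small $c$, the numbers $\alpha_i,\beta_j,|\Psi_{ij}|$ are at most $\gamma_0/100$.

It remains to cancel $\alpha_i$ and $\beta_j$. Insert three equidistant sites into each of the $2n$ gaps just named. The outer two have value $0$ and weight $1/\Omega$. The middle one, an *outlier*, has value $\Omega$ and weight $\Theta/\Omega^2$. Here $\Theta=\frac32\gamma_0+\alpha_i$ in the first zone and $\Theta=\frac32\gamma_0+\beta_j$ in the second.

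Suppose a segment has at least two sites that are not outliers. Its error is then the error of its original sites, plus the $\Theta$ of its outliers, plus $O(\Omega^{-1/2})$. For the upper bound, use the line fitted to the original sites. For the lower bound, a line of bounded error has size $O(\Omega^{1/2})$, so each outlier pays $\Theta-O(\Omega^{-1/2})$. The implied constants are polynomial in $n/\omega_n$. Taking $\Omega$ to be a large fixed power of $n/(\mu\omega_n)$ makes the sum of these remainders negligible against $\mu^2\omega_n$.

Every other segment has at most two sites and zero error. If it contains an outlier, we call that outlier *isolated*. Both cuts of such a segment lie in one original gap.

Up to a constant and the negligible remainders, the cost is now the error of the induced segmentation of the original sites plus certain charges. There is a charge $2\gamma-\Theta$ for each isolated outlier with its two cuts, and a charge $\gamma$ for each other cut. Each induced cut requires its own charge. Put $\sigma=2\gamma-\frac32\gamma_0$, so that $\gamma_0/2\le\sigma\le\gamma-\gamma_0/4$. There are four cases.

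- Isolating outliers $i$ and $j$ in the two zones, with no other cut, costs $2\sigma+\Psi_{ij}$.
- Three or more charges cost at least $3(\sigma-\gamma_0/100)>2\sigma+\gamma_0/5$.
- At most two charges with an improper induced segmentation cost at least $10\gamma_0$.
- Two charges, one of them an ordinary cut, cost at least $\sigma+\gamma-\gamma_0/100>2\sigma+\gamma_0/5$.

So every segmentation within $\mu^2\omega_n/8$ of the optimum is of the first kind, and it exhibits an incidence if one exists. We again pass to splines by (11).

**Part 3.** For $j=1,\dots,n$, put

$$
\phi_j=(2a_j,\,1,\,2(\mathbf 1-a_j),\,0),\qquad\phi_{n+j}=(2b_j,\,-1,\,0,\,2(\mathbf 1-b_j)).
$$

All these vectors have squared norm $Z^2=4d+1$. The inner product of two of them is $-1$ if they come from an orthogonal pair $a_i,b_j$, and at least $1$ otherwise.

Let $\lambda=2+\sqrt3$, and choose an even $P\ge6$ with $\lambda^{P-1}\ge16Z^2$ and $P=O(\log d)$. Put $N=(6n+1)P$, $x_i=i$ and $s_j=(2n+j)P$ for $j=1,\dots,2n$. Define $u_{s_j}=\phi_j$, $u_{s_j+1}=-\phi_j$, and $u_i=0$ elsewhere. With $R=\operatorname{tridiag}(1,4,1)$, define the data by

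$$
y_1=y_2=0,\qquad y_{i-1}-2y_i+y_{i+1}=(Ru)_i .
$$

All weights equal a large number $w$, so $h=2$.

*(1) Interpolation limit.* The natural interpolating spline on $I$ has roughness $E^\infty(I)=6\,b^TR_I^{-1}b$. Here $b$ collects the second differences at the interior indices of $I$, and $R_I$ is the corresponding submatrix (Green and Silverman, 1994, Ch. 2). As a quadratic form in the data, $E^\infty$ has norm at most $48$. As in (11), it follows that

$$
E\le E^\infty\le(1+48/w)E. \tag{12}
$$

Say that a cut $s$ *pins* the indices $s,s+1$, and regard $1$ and $N$ as pinned. Using $b^TR_I^{-1}b=\max_z(2b^Tz-z^TR_Iz)$ and substituting $z=u-v$, we find

$$
\tfrac16\sum_{I\in S}E^\infty(I)=u^TRu-g(S),\qquad g(S)=\min\{v^TRv:\ v=u\text{ at pinned indices}\}.
$$

Take the penalty $6\gamma'$ with $\gamma'=(6-2/\lambda)Z^2>5.46\,Z^2$. The limit problem is to minimize $\Phi(S)=\gamma'(|S|-1)-g(S)$.

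*(2) Cuts outside $\{s_j\}$ do not pay.* Remove such a cut, and let $v$ be the minimizer for the remaining cuts. At unpinned indices, $4v_i=-v_{i-1}-v_{i+1}$. Each unpinned index has at most one neighbor pinned at a nonzero value. Considering the largest $|v_i|$ shows that $|v_i|\le Z/3$ at all unpinned indices.

Let $z$ equal $u-v$ on the two indices $i,i'$ of the removed cut, and zero elsewhere. Restoring the cut increases $g$ by at most $z^TRz$, because $z^TRv=0$. At most one of the two indices, say $i$, has $u_i\ne0$. If so, call the adjacent index where $u$ equals $-u_i$ its partner. There are three cases.

- If $u_i=0$ or $i$ is pinned, then $|z_i|,|z_{i'}|\le Z/3$.
- If $i$ is unpinned and its partner is pinned, then $v_i=(u_i-v_{i'})/4$. So $|z_i|\le5Z/6$ and $|z_{i'}|\le Z/3$.
- If $i$ and its partner are unpinned, then $|v|\le Z/3$ within distance two of $i$. So $|v_{i\pm1}|\le Z/6$ and $|v_i|\le Z/12$. Hence $|z_i|\le13Z/12$ and $|z_{i'}|\le Z/6$.

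In each case, $z^TRz\le4|z_i|^2+2|z_i||z_{i'}|+4|z_{i'}|^2<5.2\,Z^2$. Removing the cut therefore lowers $\Phi$ by more than $1$.

*(3) Cuts in $\{s_j\}$.* The $q\times q$ matrix $R_q=\operatorname{tridiag}(1,4,1)$ has determinant

$$
\Delta_q=\frac{\lambda^{q+1}-\lambda^{-q-1}}{\lambda-\lambda^{-1}} .
$$

By Cramer's rule,

$$
(R_q^{-1})_{11}=\frac1\lambda-\frac{\lambda^{-q-1}}{\Delta_q},\qquad(R_q^{-1})_{1q}=\frac{(-1)^{q-1}}{\Delta_q}.
$$

The pinned pair of each cut contributes $6Z^2$ to $v^TRv$. Minimizing over the interior indices of each segment and inserting the value of $\gamma'$ gives

$$
\Phi(S)=\sum_{I\in S}\frac{2(-1)^{q-1}\langle\psi,\psi'\rangle-\lambda^{-q-1}\big(|\psi|^2+|\psi'|^2\big)}{\Delta_q}.
$$

Here $q=|I|-2$, and $\psi,\psi'$ are the values of $u$ at the first and last index of $I$.

For $I=(s_i,s_j]$, the number $q$ is even and $P-2\le q<2nP$. The numerator then lies between $2\langle\phi_i,\phi_j\rangle-\frac18$ and $2\langle\phi_i,\phi_j\rangle$. For the first and the last segment, $q>2nP$ and the numerator lies in $[-\frac1{16},0]$.

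Put $\Delta=\Delta_{2nP}\le4^N$. An orthogonal pair yields a segmentation with $\Phi\le-2/\Delta$. If no two consecutive cuts correspond to an orthogonal pair, then $\Phi\ge-1/(8\Delta)$. Together with step (2), every segmentation within $1/\Delta$ of the minimum exhibits an orthogonal pair if one exists.

By (12), this applies to the minimizers of (1) once $w=2^{O(N)}$ is large enough and $6\gamma'$ is rounded to sufficiently many, $O(N)$, binary digits. Checking consecutive cuts then decides OV. ∎
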